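# Fair Online Resource Allocation: The Exact Price of Fairness and the Role of the Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

En, Faenza, Lodi and Muñoz (2026) introduced an online allocation model in which similar agents of the same batch must obtain similar expected values. They showed that a fair allocation retains an $\Omega(1/\gamma)$ fraction of the unconstrained welfare, where $\gamma$ is the fairness coefficient. Their hidden constant deteriorates with the largest resource consumption. We determine the worst-case fraction exactly, for every $\gamma>0$, and show that it does not depend on the largest consumption. If agents with different resource needs are at distance at least $\underline d$, the fraction is $\min\{\underline d/\gamma,\,1-\gamma/4\}$ for $1/4\le\gamma\le2$ and $\min\{\underline d,1\}/\gamma$ for $\gamma\ge2$. A third regime appears for small $\gamma$. We also improve the regret for $T$ batches of size $S$ from $O(S\sqrt T)$ to $O(\sqrt{ST}\log(2ST))$ when $\gamma\le1$. This is optimal up to the logarithm. The threshold is sharp: for every $\gamma>1$, regret $\Omega(S\sqrt T)$ is unavoidable in the worst case.

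## 1 Introduction

A planner who assigns people to facilities of limited capacity can often raise total welfare by exploiting small differences between them. In refugee resettlement, for instance, a slight advantage in predicted employment may decide which of two families receives a much better placement. Individual fairness (Dwork et al., 2012) limits this effect by bounding differences in treatment by a distance between individuals.

En et al. (2026) study this requirement when agents arrive in $T$ batches of size $S$. Two agents of a batch who are at distance $d$ must have expected values within $d/\gamma$ of each other. For $\gamma\ge1/2$, they prove that some fair allocation retains the fraction

$$\frac1{2\gamma}\min\Big\{\frac{\underline d}{2},\ \frac38,\ \frac1{2\overline b}\Big\}\tag{1}$$

of the unconstrained optimum. Here $\overline b$ is the largest resource consumption, and $\underline d$ is a lower bound on the distance between types with different consumption. They also give an online algorithm whose regret, with a tuned step size, is $O(S\sqrt T)$. They explain the factor $S$ by noting that tight fairness constraints can make a batch behave like one large agent. These results leave two questions.

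> *How much welfare does Lipschitz fairness cost in the worst case? For which $\gamma$ does it force the regret to grow linearly with the batch size?*

We answer both.

### Main Contributions

**1. The Exact Price of Fairness (Offline Analysis).** Define

$$\psi(\gamma)=\max_{0\le\epsilon\le1/2}\frac{2\epsilon\,(1-\epsilon-\epsilon/\gamma)}{\big(1+\sqrt{\epsilon(1-2\epsilon)}\big)^2},\qquad 
g(\gamma)=\begin{cases}1-\max\{\gamma/4,\psi(\gamma)\}&0<\gamma<1/4,\\ 1-\gamma/4&1/4\le\gamma\le2,\\ 1/\gamma&\gamma>2.\end{cases}$$

**Theorem** (Informal version of Theorem 1). *For all $\gamma,\underline d>0$, the worst-case ratio of the fair optimum to the unfair optimum is exactly $\min\{\underline d/\gamma,\ g(\gamma)\}$.*

For example, take $\gamma=1$ and $\underline d\ge3/4$. The bound (1) is at most $3/16$ and vanishes as $\overline b$ grows, whereas the true ratio is $3/4$. The term $\psi$ is needed: it exceeds $\gamma/4$ for all $\gamma\le1/5$, and it is asymptotic to $\gamma/2$ as $\gamma\to0$.

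**2. A Sharp Threshold for the Regret.** In the next statement, the number of resources, the largest consumption and the capacity per agent are constants.

**Theorem** (Informal version of Theorems 2 and 3). *For $\gamma\le1$, the optimal worst-case regret is $\sqrt{ST}$ up to a logarithmic factor. For each $\gamma>1$, it is $\Omega(S\sqrt T)$.*

Thus the bound of En et al. has the right order for $\gamma>1$. For $\gamma\le1$ we reduce it by a factor $\sqrt S/\log(2ST)$. For constant $S$, their bound remains better by the logarithm. Combining our results gives, for every $\gamma$, an online algorithm that attains the exact offline ratio with additive loss $O(\sqrt{ST}\log(2ST))$ (Corollary 13).

### Technical Overview

**The Price of Fairness.** We fix resource prices and require each agent's value minus cost to meet a target. The expected values compatible with this target form an interval. One can select a Lipschitz function from a family of intervals whenever one can do so for every pair of them. This reduces the theorem to a problem with two agents and two facilities, which we solve exactly.

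**The Price of Learning.** For $\gamma\le1$, any agent can join a fair allocation without disturbing the others. The Lagrangian value of a batch therefore fluctuates by only about $\sqrt S$. Its consumption can still fluctuate by order $S$, and consumption is what governs the mirror descent bound. We instead re-solve empirical linear programs in short epochs. A reweighting argument shows that the fluid value is nearly affine in every direction in which consumption fluctuates. Later batches can then absorb these fluctuations cheaply.

### Related Work

The closest work is En et al. (2026), whose model and benchmarks we use. Their algorithm builds on the dual mirror descent of Balseiro et al. (2020). The term *price of fairness* is due to Bertsimas et al. (2011). Chawla and Jagadeesan (2022) obtain tight welfare bounds for individually fair advertising auctions, where the constraint is on allocation probabilities. Our selection from intervals uses the extension formula of McShane (1934).

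Within an epoch, our algorithm follows Kesselheim et al. (2014): it solves a scaled program on the requests seen so far and implements the part belonging to the newest one. The backward exposure of arrivals in our analysis also comes from their work. Re-solving with the remaining capacity is standard (Jasin and Kumar, 2012; Li and Ye, 2022).

Without constraints linking the agents of a batch, Xu et al. (2024) obtain regret logarithmic in the number of batches under smoothness and nondegeneracy assumptions. Vera and Banerjee (2021) and Li and Zhang (2026) obtain constant regret for finitely many types and actions, with constants depending on the type probabilities. Our bounds hold uniformly over distributions. Our lower bound adapts an idea of Arlotto and Gurvich (2019), who use a rare type of intermediate value.

### Organization

Section 2 recalls the model and gives the extremal examples. Section 3 determines the price of fairness. Section 4 describes the online algorithm, and Section 5 bounds the regret from above and below. The longer proofs appear in the appendices.

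## 2 Preliminaries

**Input.** There are a finite set $V$ of facilities, $N$ resources with positive capacities $B_0\in\mathbb N^N$, and a finite set $U$ of types. Type $u$ has weights $w_u\in(0,1]^V$ and a consumption matrix $b_u\in\mathbb Z_{\ge0}^{V\times N}$. In each of $T$ periods, a batch of $S$ agents arrives. All types are drawn independently from an unknown distribution $F$. For an agent $i$ we write $w_i$, $b_i$ and $d(i,\cdot)$ for the data of its type.

**Allocations.** An allocation $x$ gives each agent $i$ a lottery $x_i$ over $V_0=V\cup\{0\}$. Option $0$ means being unassigned, and has zero weight and consumption. The *value* of agent $i$ is $w_i^\top x_i$. The welfare is $r(x)=\sum_iw_i^\top x_i$.

**Constraints.** An allocation is *$\gamma$-fair* if

$$w_i^\top x_i-w_j^\top x_j\le d(i,j)/\gamma\tag{2}$$

for all agents $i,j$ of the same batch. After seeing a batch, an online algorithm draws an integral assignment for it. The marginals of this draw, given the history, must satisfy (2). Draws within a batch may be correlated. Total realized consumption must be at most $B_0$ with probability one.

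**Benchmarks.** For given arrivals, $\mathit{UNF}$ is the largest welfare of an allocation with $\sum_ib_i^\top x_i\le B_0$. The value $\gamma\text{-}\mathit{FAIR}$ is the same maximum over $\gamma$-fair allocations. The *regret* of an algorithm is $\mathit{FLU}(F)=\mathbb E[\gamma\text{-}\mathit{FAIR}]$ minus its expected welfare.

**Assumptions and Notation.** As in En et al. (2026), $d$ is symmetric, $d(u,u)=0$, and:

1. $d$ satisfies the triangle inequality;
2. $d(u,u')\ge\|w_u-w_{u'}\|_\infty$;
3. $d(u,u')\ge\underline d>0$ whenever $b_u\ne b_{u'}$.

Let $\overline b$ be the largest entry of any $b_u$. Put $\rho=B_0/(ST)$ and $\kappa=\max\{1,\overline b/\min_k\rho_k\}$. We normalize consumption by

$$c(x)_k=\sum_i(b_i^\top x_i)_k/\rho_k .$$

Each resource then has capacity $ST$, and an agent uses at most $\kappa$ of it.

### 2.1 Examples

Three families of instances limit the welfare that a fair allocation can retain. Each has one batch, two types and $\overline b=1$.

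**Example 2.1. Different resource needs.** There is one facility, and all weights are $1$. A group of $n$ agents uses a resource of capacity $n$. Another group of $n$ agents uses a second resource of capacity $1$. The two types are at distance $\underline d$.

Some agent of the second group has value at most $1/n$. Fairness then limits each value in the first group to $\underline d/\gamma+1/n$. Hence $\gamma\text{-}\mathit{FAIR}\le n\underline d/\gamma+2$, while $\mathit{UNF}=n+1$. The infimum of the ratio is at most $\underline d/\gamma$.

**Example 2.2. One scarce facility.** One facility has capacity $1$. One agent has weight $1$, and $n$ agents have weight $\theta\in(0,1)$. Every agent needs one unit of capacity, and the types are at distance $1-\theta$.

Here $\mathit{UNF}=1$. In a fair allocation, the first agent is served with probability $x\le(1-\theta)/\gamma+1/n$. The welfare is at most $x+\theta(1-x)\le\theta+(1-\theta)^2/\gamma+1/n$. The infimum of the ratio is therefore at most

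$$\min_{0\le\theta\le1}\Big\{\theta+\frac{(1-\theta)^2}{\gamma}\Big\}=\begin{cases}1-\gamma/4&\gamma\le2,\\1/\gamma&\gamma\ge2.\end{cases}\tag{3}$$

**Example 2.3. A scarce facility and a free one.** Let $0<\eta\le\epsilon<1/2$. There are $n$ agents with weights $(1,\eta)$ and $Mn$ agents with weights $(1-\epsilon,\epsilon)$. The types are at distance $\epsilon$. The first facility uses one unit of a resource of capacity $n$, and the second uses nothing. Thus $\mathit{UNF}\ge n(1+M\epsilon)$.

Suppose a fair allocation gives the first group $xn$ units of the scarce facility. The average value in that group lies in $[x,x+\eta]$. In the second group it is at most $\epsilon+(1-2\epsilon)(1-x)/M$. Averaging (2) gives

$$(1-x)\Big(1+\frac{1-2\epsilon}{M}\Big)\ge1-\epsilon-\frac\epsilon\gamma .$$

The welfare is at most $n\big(1+M\epsilon-2\epsilon(1-x)+\eta\big)$. So the ratio is at most

$$1+\eta-\frac{2\epsilon(1-\epsilon-\epsilon/\gamma)}{(1+M\epsilon)\big(1+(1-2\epsilon)/M\big)} .$$

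Let $\eta\to0$, and let $M$ tend to $\sqrt{(1-2\epsilon)/\epsilon}$ through the rationals. The denominator tends to $(1+\sqrt{\epsilon(1-2\epsilon)})^2$. Optimizing over $\epsilon$ shows that the infimum of the ratio is at most $1-\psi(\gamma)$.

## 3 Determining the Price of Fairness

We now show that no instance is worse than these examples. Let

$$\alpha=\min\{\underline d/\gamma,\ g(\gamma)\}.$$

**Theorem 1.** *Let $\gamma,\underline d>0$. For every finite set of agents and every allocation $y$, there is an allocation $x$ that satisfies (2) for all pairs of agents, with $c(x)\le c(y)$ and $r(x)\ge\alpha\,r(y)$. Moreover,*

$$\inf\frac{\gamma\text{-}\mathit{FAIR}}{\mathit{UNF}}=\alpha,$$

*where the infimum ranges over all instances and arrival sequences. The infimum is unchanged if $\overline b=1$ and there are at most two types, two facilities and two resources.*

Fix resource prices $\mu\in\mathbb R_+^N$. Agent $i$ then faces the price $p_{iv}=\sum_k\mu_k(b_i)_{vk}/\rho_k$ for option $v$, with $p_{i0}=0$. Its *target* is

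$$\tau_i=\max_{v\in V_0}(\alpha w_{iv}-p_{iv})\ge0 .$$

Call a lottery $x_i$ *acceptable* if $(w_i-p_i)^\top x_i\ge\tau_i$. Since $\alpha\le1$, an option attaining $\tau_i$ is acceptable. The acceptable lotteries form a compact convex set, so their values form a nonempty interval $[a_i^-,a_i^+]\subseteq[0,1]$. The main step is to compare two such intervals.

**Lemma 4.** *For all agents $i,j$, we have $a_i^--a_j^+\le d(i,j)/\gamma$.*

Its proof uses two elementary lemmas, which are proved in Appendix A.

**Lemma 5.** *Let $0<\gamma<1$, and let $A,A',C,C',\epsilon\ge0$ satisfy $|A-A'|\le\epsilon$, $|C-C'|\le\epsilon$ and $A-C'>\epsilon/\gamma$. Put $P=A-C$ and $Q=A'-C'$. If $P>Q$, then*

$$\frac{(P-Q)(A-C'-\epsilon/\gamma)}{\big(\sqrt{AP}+\sqrt{C'Q}\big)^2}\le\max\{\gamma/4,\psi(\gamma)\}.$$

**Lemma 6.** *We have $\psi(\gamma)\le\gamma/4$ on $[1/4,1]$ and $\psi(\gamma)>\gamma/4$ on $(0,1/5]$. Also $\psi(\gamma)\le\gamma/2$ for all $\gamma$, and $\psi(\gamma)/\gamma\to1/2$ as $\gamma\to0$.*

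*Proof of Lemma 4.* If $\tau_i=0$, option $0$ is acceptable and $a_i^-=0$. So assume $\tau_i>0$. Let $v$ attain $\tau_i$, and put $A=w_{iv}$ and $\theta=p_{iv}/A<\alpha$. The lottery that chooses $v$ with probability $(\alpha-\theta)/(1-\theta)$, and $0$ otherwise, is acceptable. Hence

$$a_i^-\le A\,\frac{\alpha-\theta}{1-\theta}\le\alpha .\tag{4}$$

If $b_i\ne b_j$, then $\alpha\le\underline d/\gamma\le d(i,j)/\gamma$ and we are done. Otherwise both agents face the same prices $p$. Put $\epsilon=d(i,j)\ge\|w_i-w_j\|_\infty$.

**Case 1: $\gamma\ge1$.** By (3), $\alpha-\theta\le(1-\theta)^2/\gamma$. So (4) gives $a_i^-\le(A-p_v)/\gamma$. An option maximizing $w_j-p$ is acceptable to $j$, and its value is at least that maximum. Thus

$$a_j^+\ge\max\{0,A-p_v-\epsilon\}\ge(A-p_v-\epsilon)/\gamma .$$

Subtracting proves the claim.

**Case 2: $\gamma<1$.** Put $\beta=1-\alpha$. By the definition of $g$ and Lemma 6, $\beta\ge\max\{\gamma/4,\psi(\gamma)\}$. Let $v'$ attain $\tau_j$, and write

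$$A'=w_{jv},\quad C=w_{iv'},\quad C'=w_{jv'},\quad P=A-C,\quad Q=A'-C',\quad \Delta=p_v-p_{v'} .$$

Since $a_i^-\le A$ and $a_j^+\ge C'$, we may assume $A-C'>\epsilon/\gamma$. This implies $P,Q>0$.

If agent $i$ moves probability $s$ from $v$ to $v'$, its value becomes $A-sP$. This lottery is acceptable exactly when $s(P-\Delta)\le\beta A$. If agent $j$ moves probability $s'$ from $v'$ to $v$, its value becomes $C'+s'Q$. This lottery is acceptable exactly when $s'(\Delta-Q)\le\beta C'$.

If $s=1$ or $s'=1$ is acceptable, the agents have a common acceptable option. Then $a_i^--a_j^+\le\epsilon\le\epsilon/\gamma$. Otherwise $P-\Delta>\beta A$ and $\Delta-Q>\beta C'\ge0$, so $P>Q$. Taking the largest acceptable $s$ and $s'$ gives

$$a_i^--a_j^+\le A-C'-\beta\Big(\frac{AP}{P-\Delta}+\frac{C'Q}{\Delta-Q}\Big)\le A-C'-\beta\,\frac{(\sqrt{AP}+\sqrt{C'Q})^2}{P-Q}\le\frac\epsilon\gamma .$$

The second inequality is Cauchy–Schwarz, and the third is Lemma 5. ∎

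*Proof of Theorem 1.* Let $\mathcal X$ be the polytope of allocations satisfying (2) for all pairs. It contains the allocation that assigns nobody. By linear programming duality,

$$\max\{r(x):x\in\mathcal X,\ c(x)\le c(y)\}=\min_{\mu\ge0}\max_{x\in\mathcal X}\big\{r(x)-\mu^\top c(x)+\mu^\top c(y)\big\}.\tag{5}$$

Fix $\mu\ge0$ and define

$$a_i=\max_j\{a_j^--d(i,j)/\gamma\}.$$

Taking $j=i$ gives $a_i\ge a_i^-$, and Lemma 4 gives $a_i\le a_i^+$. So each agent $i$ has an acceptable lottery $x_i$ of value $a_i$. The triangle inequality gives $a_i-a_j\le d(i,j)/\gamma$, so $x\in\mathcal X$. Furthermore,

$$r(x)-\mu^\top c(x)\ge\sum_i\tau_i\ge\sum_i(\alpha w_i-p_i)^\top y_i=\alpha\,r(y)-\mu^\top c(y).$$

Thus (5) is at least $\alpha\,r(y)$. Choosing $y$ optimal for $\mathit{UNF}$ gives $\gamma\text{-}\mathit{FAIR}\ge\alpha\,\mathit{UNF}$. Examples 2.1–2.3 give the matching upper bound on the infimum. ∎

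## 4 Online Fair Re-solving Algorithm

The algorithm proposes a fractional allocation for each batch and then rounds it. Let $\mathcal X_\pi$ be the polytope of $\gamma$-fair allocations for a batch $\pi$. Set

$$H=4\kappa NST,\qquad \ell=\ln H,\qquad \Gamma=8(N+\kappa^2)\ell .$$

Below, $n$ is the number of remaining batches and $q$ is the budget per remaining batch. One pass through the loop is an *epoch*. Batches are numbered from $1$ within each epoch.

**Algorithm 1: Fair re-solving in short epochs.** Set $n=T$ and $q=S\mathbf 1$. While $n>0$:

1. If some coordinate of $q$ is below $S/2$, halt and leave all remaining agents unassigned.
2. Set $m=\max\{1,\lfloor n/\Gamma\rfloor\}$ and $n'=n-m$.
3. For $t=1,\dots,m$, observe $\pi_t$ and solve
$$\mathit{LP}_t=\max\Big\{\sum_{i\le t}r(x^i):\ x^i\in\mathcal X_{\pi_i},\ \sum_{i\le t}c(x^i)\le tq\Big\}.$$
Propose the component $x^t$ of this solution, and record $Z_t=c(x^t)-\frac1t\sum_{i\le t}c(x^i)$.
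4. Set $\xi=\sum_{t\le m}Z_t$ and $q'=q-\xi/n'$, with $q'=q$ if $n'=0$. Replace $(n,q)$ by $(n',q')$.

In step 3, we choose an optimal solution that depends only on $q$ and the multiset $\{\pi_1,\dots,\pi_t\}$, and that treats equal batches equally. This can be done by sorting the batches, solving the program, and averaging over equal batches.

The epoch lengths are deterministic. If $m=1$, then $\xi=0$ and $q'=q$. If $m\ge2$, then

$$n'\ge(\Gamma-1)m\ge\max\{5N\ell,\,2\kappa\}\,m,\qquad n'\ge n/2\ge\Gamma .\tag{6}$$

**Lemma 7.** *The proposals are $\gamma$-fair, and their total consumption is at most $ST\mathbf 1$ on every arrival sequence.*

*Proof.* Fairness holds by construction. The proposal at step $t$ consumes at most $q+Z_t$. An epoch therefore consumes at most $mq+\xi=nq-n'q'$. This telescopes, so it suffices to check that $q'\ge0$. This is clear when $m=1$. When $m\ge2$, (6) gives $\|\xi\|_\infty/n'\le m\kappa S/n'\le S/2$, and $q\ge(S/2)\mathbf 1$. ∎

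The next lemma, proved in Appendix B, rounds the proposals. It preserves (2) exactly in every period and never discards an assignment after drawing it.

**Lemma 8.** *Suppose that $\gamma$-fair proposals are computed online from the arrivals, and that their total consumption never exceeds $ST\mathbf 1$. They can be converted into a feasible $\gamma$-fair online algorithm at an expected loss of at most $3N\kappa\sqrt{T\ell}+1$.*

## 5 Bounding the Price of Learning

**Theorem 2.** *Let $0<\gamma\le1$. For every $F$, Algorithm 1 with the rounding of Lemma 8 has regret at most*

$$C\,\kappa N^{3/2}(\sqrt N+\kappa)\,\sqrt{ST}\,\ln(4\kappa NST),$$

*where $C$ is an absolute constant.*

**Theorem 3.** *For each $\gamma>0$ there are $c_\gamma>0$ and $T_\gamma$ with the following property. For all $S\ge1$ and $T\ge T_\gamma$, some instance forces every $\gamma$-fair algorithm to have regret at least*

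$$c_\gamma\sqrt{ST}\quad\text{if }\gamma\le1,\qquad\qquad c_\gamma S\sqrt T\quad\text{if }\gamma>1 .$$

*This holds even if $F$ is known. The instance has three types, one facility, one resource, $\overline b=1$ and $\rho\in[1/4,1]$.*

Theorem 3 is proved in Appendix C. Toward Theorem 2, assume $\gamma\le1$. Let $\mathcal M=\{\mu\ge0:\|\mu\|_1\le2\}$, and define

$$f_\pi(\mu)=\max_{x\in\mathcal X_\pi}\{r(x)-\mu^\top c(x)\},\qquad f=\mathbb Ef_\pi,\qquad J(q)=\min_{\mu\in\mathcal M}\{f(\mu)+\mu^\top q\}.$$

The function $J$ is concave on $\mathbb R^N$, is $2$-Lipschitz in $\|\cdot\|_\infty$, and is at most $S$. Weak duality gives $\mathit{FLU}(F)\le TJ(S\mathbf 1)$. The condition $\gamma\le1$ enters only through the following lemma.

**Lemma 9.** *For $\mu\in\mathcal M$, changing the type of one agent of $\pi$ changes $f_\pi(\mu)$ by at most $3\kappa$.*

*Proof.* Take an allocation attaining $f_\pi(\mu)$. Keep the lotteries of the unchanged agents $j$, and denote their values by $a_j$. For the new agent $i$, put

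$$a=\max\big\{0,\ \max_j(a_j-d(i,j)/\gamma)\big\}.$$

The triangle inequality gives $|a-a_j|\le d(i,j)/\gamma$ for all $j$. Since $\gamma\le1$, Assumption 2 gives

$$a_j-d(i,j)/\gamma\le\|w_j\|_\infty-\|w_i-w_j\|_\infty\le\|w_i\|_\infty .$$

So $i$ has a lottery of value $a$, and this lottery completes a fair allocation. Any agent contributes between $-2\kappa$ and $1$ to the objective, so the objective falls by at most $3\kappa$. The other direction is symmetric. ∎

Now fix an epoch in which the algorithm does not halt, and condition on the history before it. Write $f_i=f_{\pi_i}$ and $\sigma=7\kappa\sqrt{SN\ell}$. Let $G_t$ be the event that, for all $\mu\in\mathcal M$,

$$\max_{i\le t}|f_i(\mu)-f(\mu)|\le\sigma\qquad\text{and}\qquad\Big|\sum_{i\le t}\big(f_i(\mu)-f(\mu)\big)\Big|\le\sigma\sqrt t .$$

**Lemma 10.** *With probability at least $1-H^{-3}$, all of $G_1,\dots,G_m$ hold. On $G_t$, we have $\mathit{LP}_t\ge tJ(q)-\sigma\sqrt t$.*

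The proof is in Appendix C. We measure the curvature of $J$ at $q$ by

$$\varphi(y)=2J(q)-J(q+y)-J(q-y).$$

This function is convex and even, and $0\le\varphi(y)\le4\|y\|_\infty$. It is small in the directions in which consumption varies between batches.

**Lemma 11.** *Let $x^1,\dots,x^t$ solve $\mathit{LP}_t$, and put $z_i=c(x^i)-\frac1t\sum_{j\le t}c(x^j)$. On $G_t$, every $h\in\mathbb R^t$ with $\|h\|_2\le1$ satisfies*

$$\varphi\Big(\frac1t\sum_ih_iz_i\Big)\le\frac{6\sigma}{\sqrt t}.$$

*Proof.* Since $\sum_iz_i=0$, we may subtract the mean from $h$ and assume $\sum_ih_i=0$. Put $y=\frac1t\sum_ih_iz_i$. Since $c(x^i)\le q+z_i$, every $\mu\in\mathcal M$ satisfies

$$r(x^i)\le f_i(\mu)+\mu^\top(q+z_i).$$

Multiply by $1+h_i\ge0$ and sum over $i$. Using $G_t$ and $\|h\|_1\le\sqrt t$, we obtain

$$\mathit{LP}_t+\sum_ih_ir(x^i)\le t\big(f(\mu)+\mu^\top(q+y)\big)+2\sigma\sqrt t .$$

Minimizing over $\mu$ and applying Lemma 10 gives

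$$tJ(q+y)\ge tJ(q)+\sum_ih_ir(x^i)-3\sigma\sqrt t .$$

Adding the same inequality for $-h$ proves the claim. ∎

In Appendix C we use Lemma 11 to bound the loss of one epoch.

**Lemma 12.** *The total welfare $W$ of the proposals in the epoch satisfies*

$$\mathbb E[W+n'J(q')]\ge nJ(q)-9N\sigma\sqrt m .$$

*Moreover, the probability that Algorithm 1 ever halts in step 1 is at most $NT/H^2$.*

*Proof of Theorem 2.* Sum Lemma 12 over the epochs. Halting forfeits at most $nJ(q)\le ST$, and $ST\cdot NT/H^2\le1$. The proposals therefore have expected welfare at least

$$TJ(S\mathbf 1)-9N\sigma\sum_{\text{epochs}}\sqrt m-1 .$$

The $j$-th batch from the end lies in an epoch with $m\ge n/(2\Gamma)\ge j/(2\Gamma)$. Charging $1/\sqrt m$ to each batch gives

$$\sum_{\text{epochs}}\sqrt m\le\sum_{j=1}^T\sqrt{2\Gamma/j}\le2\sqrt{2\Gamma T}.$$

So the proposals fall short of $\mathit{FLU}(F)$ by at most $504\,\kappa N^{3/2}\sqrt{N+\kappa^2}\,\ell\sqrt{ST}+1$. Lemma 8 completes the proof. ∎

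For $\gamma>1$, Theorem 3 rules out such a bound against the fair optimum. The guarantee of Theorem 1 can nevertheless be met with the smaller additive term.

**Corollary 13.** *For every $\gamma>0$, some feasible $\gamma$-fair online algorithm has, for every $F$, expected welfare at least $\alpha\,\mathbb E[\mathit{UNF}]$ minus the bound in Theorem 2.*

*Proof.* Simulate Algorithm 1 without fairness constraints. Lemma 9 is then immediate, so the analysis above applies with benchmark $\mathbb E[\mathit{UNF}]$. Replace each proposal $y$ by an optimal solution $x$ of the left side of (5) for that batch. By Theorem 1, $x$ is fair, $c(x)\le c(y)$ and $r(x)\ge\alpha\,r(y)$. Now apply Lemma 8. ∎

## A Proofs Omitted from Section 3

*Proof of Lemma 5.* Put $L=1/\gamma>1$. The expression is unchanged when $A,A',C,C',\epsilon$ are scaled together, so assume $A=1$ and write $z=C'$. The hypotheses give $\epsilon>0$, $Q\ge1-z-\epsilon>0$ and $P\le1-z+\min\{z,\epsilon\}$. With $k=Q/P\in(0,1)$, the expression equals

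$$\frac{(1-k)(1-z-L\epsilon)}{(1+\sqrt{zk})^2}.\tag{7}$$

This decreases in $k$. It therefore suffices to bound (7) at

$$k=\frac{1-z-\epsilon}{1-z+\min\{z,\epsilon\}}.$$

**Case 1: $z\le\epsilon$.** Put $s=z+\epsilon<1$, so that $k=1-s$. With $u=\sqrt z\in[0,\sqrt{s/2}]$, expression (7) becomes

$$\frac{s\,\big(1-Ls+(L-1)u^2\big)}{(1+u\sqrt{1-s})^2}.$$

For fixed $s$, its derivative in $u$ has the sign of $(L-1)u-(1-Ls)\sqrt{1-s}$. This quantity increases in $u$, so the maximum is attained at an endpoint. At $u=0$ the value is $s(1-Ls)\le\gamma/4$. At $u=\sqrt{s/2}$ it is the function defining $\psi(\gamma)$, evaluated at $s/2$.

**Case 2: $z>\epsilon$.** Put $e=\epsilon/(1-z)<1/L$. Then $k=(1-e)/(1+e)$ and $1-z-L\epsilon=(1-z)(1-Le)$. For fixed $e$, expression (7) decreases in $z$. Lower $z$ to $e/(1+e)$, keeping $\epsilon=e(1-z)$. At that point $z=\epsilon$, and Case 1 applies. ∎

*Proof of Lemma 6.* Put $y=\epsilon/\gamma$ and $s(\epsilon)=\sqrt{\epsilon(1-2\epsilon)}$. The function $s$ is concave, and

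$$\frac{\psi(\gamma)}\gamma=\max_\epsilon\frac{2y(1-\epsilon-y)}{(1+s(\epsilon))^2}.$$

This is at most $1/2$. Taking $\epsilon=\gamma/2$ shows that it tends to $1/2$ as $\gamma\to0$. For $\gamma\le1/5$, take $\epsilon=3\gamma/8\le0.075$. Then $s(\epsilon)\le0.253$, and the ratio is at least $0.75\cdot0.55/1.253^2>1/4$.

Now let $\gamma\ge1/4$, so that $y\le4\epsilon$. We must show

$$8y(1-\epsilon-y)\le(1+s(\epsilon))^2 .$$

For $\epsilon\in[1/10,1/2]$, the left side is at most $2(1-\epsilon)^2$. The inequality $\sqrt2(1-\epsilon)\le1+s(\epsilon)$ holds at both endpoints, and hence throughout by concavity.

For $\epsilon\le1/10$, we have $y\le4\epsilon\le(1-\epsilon)/2$. The left side is then at most $32\epsilon(1-5\epsilon)$, which is at most $1$ if $\epsilon\le1/32$. On $[1/32,1/10]$, checking the endpoints and using concavity gives $s(\epsilon)\ge0.12+1.6\epsilon$. Finally,

$$(1.12+1.6\epsilon)^2-32\epsilon(1-5\epsilon)=162.56\epsilon^2-28.416\epsilon+1.2544>0,$$

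because $28.416^2<808<4\cdot162.56\cdot1.2544$. ∎

## B Proofs Omitted from Section 4

*Proof of Lemma 8.* Put $R=3N\kappa\sqrt{T\ell}$. If $R\ge ST$, assign nobody. Otherwise multiply every proposed probability of receiving a facility by $1-R/(ST)$. The resulting allocations $\hat x^t$ are fair. They lose at most $R$ in welfare and leave $R$ units of each resource unused.

We round by the standard argument on basic solutions. The allocations $x$ of batch $t$ with $c(x)=c(\hat x^t)$ form a polytope defined by $S+N$ equations in nonnegative variables. A vertex has at most $S+N$ positive coordinates, so at most $N$ of its lotteries are fractional. Draw a random vertex with mean $\hat x^t$, and then sample its fractional lotteries. The resulting assignment $\tilde x^t$ has mean $\hat x^t$, and surely

$$\|c(\tilde x^t)-c(\hat x^t)\|_\infty\le N\kappa .$$

Before each draw, inspect the accumulated error $\sum_{i<t}\big(c(\tilde x^i)-c(\hat x^i)\big)$. If a coordinate exceeds $2N\kappa\sqrt{T\ell}$, stop permanently. No coordinate of the error can then exceed $R$, so the capacities are respected. Given the history, the marginals in period $t$ are either $\hat x^t$ or the empty allocation, and both are fair.

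The accumulated error is a martingale with increments bounded by $N\kappa$. By Azuma's inequality and a union bound, the probability of stopping is at most $NTe^{-2\ell}=NT/H^2$. Stopping therefore costs at most $ST\cdot NT/H^2\le1$ in expectation. ∎

## C Proofs Omitted from Section 5

*Proof of Lemma 10.* McDiarmid's inequality states that if a function of $K$ independent variables changes by at most $a$ when one variable changes, then it deviates from its mean by more than $y$ with probability at most $2\exp(-2y^2/(Ka^2))$.

Fix $\mu\in\mathcal M$. By Lemma 9, a sum of $t$ terms $f_i(\mu)-f(\mu)$ exceeds $5\kappa\sqrt{StN\ell}$ in absolute value with probability at most $2H^{-5N}$. Apply this to the single terms and the prefix sums, at each point of $\mathcal M$ whose coordinates are multiples of $1/(NST)$. There are at most $H^N$ such points. The total failure probability is at most $4TH^{-4N}\le H^{-3}$.

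Rounding a point of $\mathcal M$ down to the grid moves it by at most $1/(ST)$ in $\|\cdot\|_1$. The functions $f_i$ and $f$ are $\kappa S$-Lipschitz in this norm, so each sum changes by at most $2\kappa$. This proves the first claim.

By duality,

$$\mathit{LP}_t=\min_{\mu\ge0}\Big\{\sum_{i\le t}f_i(\mu)+t\mu^\top q\Big\}.$$

Since $f_i\ge0$, $q\ge(S/2)\mathbf 1$ and $\mathit{LP}_t\le tS$, every minimizer lies in $\mathcal M$. The second claim now follows from the definition of $G_t$. ∎

*Proof of Lemma 12.* Let $\mathcal F_t$ be generated by the multiset $\{\pi_1,\dots,\pi_t\}$ and the sequence $\pi_{t+1},\dots,\pi_m$. These $\sigma$-algebras grow as $t$ decreases. Given $\mathcal F_t$, the event $G_t$ and the solution of $\mathit{LP}_t$ are determined, and $\pi_t$ is uniform on the multiset. Thus $Z_t$ is uniform on the multiset $\{z_1,\dots,z_t\}$ of Lemma 11. It has conditional mean zero and is $\mathcal F_{t-1}$-measurable. Hence both $Z_t$ and $Z_t\mathbf 1_{G_t}$ are martingale differences in reverse time.

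**Welfare in the epoch.** The proposal at step $t$ has expected welfare $\mathbb E[\mathit{LP}_t]/t$. By Lemma 10 and $J(q)\le S$,

$$\mathbb EW\ge mJ(q)-2\sigma\sqrt m-mSH^{-3}.\tag{8}$$

If $m=1$, then $q'=q$ and the first claim follows. Assume now that $m\ge2$.

**Cost of changing the budget.** Let $\mu^*$ attain $J(q)$. Since $J(q+y)\le J(q)+\mu^{*\top}y$, we have $J(q)-J(q-y)\le\varphi(y)+\mu^{*\top}y$. As $\mathbb E\xi=0$, it follows that

$$n'\,\mathbb E[J(q)-J(q')]\le\mathbb E[n'\varphi(\xi/n')].\tag{9}$$

The set

$$K=\{y:\ \varphi(y)\le6\sigma/\sqrt m,\ \ \|y\|_\infty\le\kappa S\}$$

is a compact, convex, symmetric neighborhood of $0$. Let $\|\cdot\|_K$ be the norm with unit ball $K$. Convexity and $\varphi(0)=0$ give

$$\varphi(y)\le\frac{6\sigma}{\sqrt m}\|y\|_K\qquad\text{for }y\in K.\tag{10}$$

Suppose that $G_t$ holds and $\|h\|_2\le1$. Scaling the vector in Lemma 11 by $\sqrt{t/m}\le1$ shows that $y=\sum_ih_iz_i/\sqrt{tm}$ has $\varphi(y)\le6\sigma/\sqrt m$. Also $\|y\|_\infty\le\kappa S$, so $y\in K$.

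Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. These functionals $\lambda_1,\dots,\lambda_N$ satisfy

$$\max_j|\lambda_j(y)|\le\|y\|_K\le\sum_j|\lambda_j(y)| .$$

Maximizing over $h$ shows that $\sum_{i\le t}\lambda_j(z_i)^2\le tm$ on $G_t$.

Let $Y_j=\sum_{t\le m}\lambda_j(Z_t)\mathbf 1_{G_t}$. Each increment has absolute value at most $m$ and conditional variance at most $m$. Hence $\mathbb E|Y_j|\le m$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ also gives $\mathbb Ee^{\pm Y_j/m}\le e$. So

$$\Pr(|Y_j|>5\ell m)\le2eH^{-5}.$$

Therefore, with probability at least $1-2H^{-3}$, all $G_t$ hold and all $|Y_j|\le5\ell m$. On this event, (6) gives $\|\xi\|_K\le\sum_j|Y_j|\le n'$, and (10) applies to $\xi/n'$. Off this event, $n'\varphi(\xi/n')\le4\|\xi\|_\infty\le4m\kappa S$. Thus

$$\mathbb E[n'\varphi(\xi/n')]\le6N\sigma\sqrt m+8m\kappa SH^{-3}.$$

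Since $9m\kappa SH^{-3}\le\sigma$, combining this with (8) and (9) proves the first claim.

**Probability of halting.** Keep $q$ constant after a halt. Given $\mathcal F_t$, the coordinate $Z_{t,k}$ has mean zero and lies in an interval of length $\kappa S$. By Hoeffding's lemma, conditionally on the history before an epoch,

$$\mathbb Ee^{s\xi_k}\le\exp(s^2m\kappa^2S^2/8)\qquad\text{for all real }s.$$

Only epochs with $m\ge2$ change $q$, and they form an initial segment of the run. Summing over them and using (6),

$$\sum\frac m{n'^2}\le2\sum\Big(\frac1{n'}-\frac1n\Big)\le\frac2\Gamma .$$

At the start of any given epoch, we therefore have $\mathbb Ee^{s(S-q_k)}\le\exp(s^2\kappa^2S^2/(4\Gamma))$. Taking $s=\Gamma/(\kappa^2S)$ gives

$$\Pr(q_k<S/2)\le e^{-\Gamma/(4\kappa^2)}\le H^{-2}.$$

A union bound over resources and epochs finishes the proof. ∎

*Proof of Theorem 3.* Put $\Lambda=\sqrt{ST}$ if $\gamma\le1$, and $\Lambda=S\sqrt T$ if $\gamma>1$. Assume $T\ge16$.

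**The instance.** The types are *high*, *low* and *blocker*, with weights $1$, $1/2$ and $\eta=1/(ST)$. Each uses one unit of the single resource. The high and blocker types are at distance $1$, and the low type is at distance $\max\{1,\gamma\}$ from both.

A low agent has probability $\Lambda/(ST)\le1/4$. A blocker has probability $1/2$ if $\gamma\le1$, and $1/(2S)$ if $\gamma>1$. All other agents are high.

Let $D_t$ be the number of high agents in batch $t$, multiplied by $\min\{1,1/\gamma\}$ if that batch contains a blocker. It is fair to serve a mass $D_t$ of high agents uniformly, together with all low agents and no blockers. Conversely, in any fair allocation, the high agents and blockers of batch $t$ have total value at most $D_t+\eta S$. Set $B_0=\lceil T\,\mathbb ED_1\rceil$.

**Fluctuations.** If $\gamma\le1$, then $D_t$ is binomial with $S$ trials and success probability in $[1/4,1/2]$.

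If $\gamma>1$, a batch contains a blocker with probability in $[1-e^{-1/2},1/2]$. Let $p\ge1/2$ be the probability that a non-blocker is high. The conditional mean of $D_t$ is $Sp$ without a blocker and at most $Sp/\gamma$ with one. Hence $\operatorname{Var}D_t\ge(1-1/\gamma)^2S^2/20$, while $0\le D_t\le S$.

In both cases $\rho\in[1/4,1]$ and $c\Lambda^2\le T\operatorname{Var}D_t\le\Lambda^2/4$, where $c>0$ depends only on $\gamma$. The standardized third absolute moment of $D_t$ is also bounded in terms of $\gamma$ alone.

Let $D'$ be the sum of the $D_t$ over the first $\lfloor T/2\rfloor$ batches, and let $L'$ be the number of low agents in those batches. Define $D''$ and $L''$ likewise for the remaining batches. Consider the events

$$E=\{|D'-\mathbb ED'|\le\Lambda,\ \ \Lambda/4\le L'\le\Lambda\},$$
$$E_+=\{D''\ge\mathbb ED''+2\Lambda\},\qquad E_-=\{D''\le\mathbb ED''-3\Lambda,\ \ L''\le\Lambda\}.$$

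The variables $L',L''$ are binomial with means in $[\Lambda/3,2\Lambda/3]$, and $\Lambda\ge\sqrt T$. By the Berry–Esseen theorem, the distribution function of the standardized $D''$ is within $O_\gamma(T^{-1/2})$ of the normal one, uniformly in $S$. Together with Chebyshev's inequality, this gives $\Pr(E)\ge1/2$ and $\Pr(E_\pm)\ge p_\gamma$ for some $p_\gamma>0$ and all $T\ge T_\gamma$.

**The regret.** Fix an algorithm, and let $\bar x$ be its expected assignment given all arrivals. By convexity, $\bar x$ is feasible for $\gamma\text{-}\mathit{FAIR}$. The gap $\gamma\text{-}\mathit{FAIR}-r(\bar x)$ is therefore nonnegative, and its mean is the regret. Let $Y\in[0,L']$ be the mass of low agents that $\bar x$ serves in the first $\lfloor T/2\rfloor$ batches. It depends only on those batches.

On $E\cap E_+$, we have $D'+D''\ge B_0$. Scaling down the fair allocation to high agents gives $\gamma\text{-}\mathit{FAIR}\ge B_0$. Since $r(\bar x)\le B_0-Y/2$, the gap is at least $Y/2$.

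On $E\cap E_-$, we have $D'+D''+L'+L''\le B_0$. Hence

$$\gamma\text{-}\mathit{FAIR}\ge D'+D''+\frac{L'+L''}2,\qquad r(\bar x)\le D'+D''+1+\frac{Y+L''}2 .$$

The gap is then at least $(L'-Y)/2-1$.

The events $E_+$ and $E_-$ are disjoint and independent of the first $\lfloor T/2\rfloor$ batches. The regret is therefore at least

$$p_\gamma\,\mathbb E\Big[\mathbf 1_E\Big(\frac Y2+\frac{L'-Y}2\Big)\Big]-1\ \ge\ \frac{p_\gamma\Lambda}{16}-1 .$$

After enlarging $T_\gamma$, this is at least $p_\gamma\Lambda/32$. ∎
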